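\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\fa}{f_{\mathrm{ave}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\QEDB}{\hfill\ensuremath{\square}}
\newenvironment{pf}[1][Proof]{\par\smallskip\noindent\emph{#1:} }%
{\hfill\ensuremath{\blacksquare}\par\smallskip}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf An Elementary Proof of an Averaging Theorem for a Class of
Stochastic Hybrid Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Poveda's averaging theorem for
stochastic hybrid systems with rapidly oscillating flows. The theorem concerns
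flow maps that are globally Lipschitz in the main state, vanish at its origin,
and can be averaged together with their Jacobians, with auxiliary states
confined to a compact set. It assumes a quadratic-type Lyapunov-Foster function
for the average system that decays during flows and contracts in expectation at
jumps. For fast enough oscillations, it gives uniform global recurrence of a
small neighborhood of the origin and, if the flow of the auxiliary states leaves
the flow map unchanged, uniform global exponential stability in the mean. Our
proof obtains both conclusions from one estimate on short time windows and one
geometric series. It uses no change of variables and no stochastic Lyapunov
theorem.
\end{abstract}

\section{INTRODUCTION}

Averaging replaces a rapidly oscillating vector field by its mean, and then
transfers stability from the simpler model to the original one. The method is
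classical for ordinary differential equations (ODEs) \cite{BM,SB,SVM}, and it
has been extended to deterministic hybrid systems \cite{GST} in \cite{TN,WTN}.
For stochastic hybrid dynamical systems (SHDS) in the framework of \cite{Teel},
a global averaging theorem was stated by Poveda \cite[Thm.~1]{Poveda}.

The proof is described in \cite{Poveda} as long, and is omitted. The route
indicated there has two ingredients:

(a) A state transformation, modeled on \cite{BM,SB,TN}, which presents the
original system as a perturbation of its average. In a hybrid system, such a
transformation must be followed through the jumps as well as the flows.

(b) The Lyapunov-Foster theorems of \cite{Teel}, which convert decrease
conditions into stability and recurrence.

We know of no published version of that proof, so our comparison is with this
outline. The later paper \cite{PA} uses Foster functions for a different class
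of two-time-scale SHDS, whose fast states approach a quasi-steady state.

In this paper, we prove the whole theorem with neither ingredient. We follow the
Lyapunov-Foster function $V$ of the average system along the solutions of the
original system, in the original coordinates. Away from a small ball, a flow of
duration $t$ multiplies $V$ by at most $\kappa e^{-at}$, where $a>0$ and
$\kappa$ is close to one. A jump multiplies $V$ by a random factor whose
conditional mean is at most a constant $c_5<1$. Multiplying these factors gives
an exponential bound on each sample path. Recurrence follows by Markov's
inequality. Under the additional hypothesis for stability, the ball is empty and
it suffices to take expectations.

Both steps have precedents. Freezing the slow state on short intervals is a
standard device in averaging; see \cite{SVM}. Proving exponential stability of
fast time-varying ODEs through the decrease of a Lyapunov function across time
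windows is the method of Aeyels and Peuteman \cite{AP,PAe}, and
Lemma~\ref{lem:flow} adapts it to the present assumptions. Pathwise bounds by
products of random factors, followed by a summation of expectations, were used
for randomly switched systems by Chatterjee and Liberzon \cite{CL}. Our
contribution is to show that these ideas suffice for \cite[Thm.~1]{Poveda}.
Under the regularity, averaging, and Lyapunov hypotheses of that theorem, they
also give a recurrent neighborhood whose radius is linear in the time-scale
parameter, and they allow its jump condition to be relaxed to $c_5<1$.

Section~\ref{sec:pre} recalls the solution concept. Section~\ref{sec:main}
states the assumptions and the theorem, and Section~\ref{sec:proof} proves it.
Section~\ref{sec:ex} gives two examples, which the proof does not use, and
Section~\ref{sec:con} concludes.

\section{PRELIMINARIES}\label{sec:pre}

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm,
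$|y|_{\mathcal S}$ for the distance from $y$ to a set $\mathcal S$, and
$\mathbb B^\circ$ for the open unit ball. Class $\mathcal K$ consists of the
continuous, strictly increasing functions on $\R_{\ge0}$ that vanish at zero. A
random set $\Gamma$ is \emph{measurable} with respect to a $\sigma$-field if
$\{\Gamma\cap U\neq\varnothing\}$ belongs to that $\sigma$-field for every open
set $U$.

\subsection{Solutions of Stochastic Hybrid Dynamical Systems}

Following \cite{Teel,Poveda}, an SHDS has the form
\begin{equation}\label{eq:shds}
\dot y=F(y),\ \ y\in\tilde C;\qquad y^+=G(y,v^+),\ \ y\in\tilde D.
\end{equation}
Its jumps are driven by i.i.d.\ random vectors $\mathbf v_1,\mathbf v_2,\ldots$
in $\R^m$, with law $\mu$ and set of possible values $\mathcal V$. Let
$\F_j:=\sigma(\mathbf v_1,\ldots,\mathbf v_j)$, with $\F_0$ trivial.

A hybrid arc \cite[Ch.~2]{GST} is indexed by pairs $(t,j)$, where $t$ is the
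elapsed flow time and $j$ is the number of jumps. It is locally absolutely
continuous in $t$, and its domain is ordered by $t+j$. We denote the time of its
$j$th jump, if there is one, by $t_j$. A \emph{random solution} of
\eqref{eq:shds} assigns to each outcome a hybrid arc $y$ with closed graph and a
fixed initial value, so that:
\begin{enumerate}
\item $y\in\tilde C$ and $\dot y=F(y)$ almost everywhere on each flow interval;
\item if the $j$th jump occurs, then $y(t_j,j-1)\in\tilde D$ and
$y(t_j,j)=G(y(t_j,j-1),\mathbf v_j)$;
\item for every $j\ge0$, the truncated graph $\{(t,i,y(t,i)):i\le j\}$ is
$\F_j$-measurable.
\end{enumerate}
We suppress the outcome from the notation. Solutions need not be unique or
complete, and no lower bound is imposed on the time between jumps.

\section{MODEL AND MAIN RESULTS}\label{sec:main}

The system studied in \cite{Poveda} has a main state $x\in\R^n$, an auxiliary
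state $r\in\R^{l}$, a fast clock $\tau\ge0$, and a small parameter
$\varepsilon>0$. When $r\in C$, it may flow according to
\begin{subequations}\label{eq:sys}
\begin{equation}\label{eq:flow}
\dot x=f(x,r,\tau,\varepsilon),\quad \dot r=w(r),\quad \dot\tau=1/\varepsilon.
\end{equation}
When $r\in D$, it may jump according to
\begin{equation}\label{eq:jump}
x^+=g(x,r,v^+),\quad r^+=h(r,v^+),\quad \tau^+=\tau.
\end{equation}
\end{subequations}
Set $z:=(x,r)$, $K:=C\cup D\ne\varnothing$, and $\A:=\{0\}\times K$. Thus
$|z|_\A=|x|$ whenever $r\in K$.

\begin{assumption}\label{as:reg}
The sets $C,D$ are compact, $f$ is $\mathcal C^1$, the maps $w,g,h$ are
continuous, and $h(D\times\mathcal V)\subset K$. There are
$L,\varepsilon^*>0$ such that
\begin{gather*}
f(0,r,\tau,\varepsilon)=0,\qquad g(0,r,v)=0,\\
|f(x,r,\tau,\varepsilon)-f(x',r,\tau,\varepsilon)|\le L|x-x'|,\\
|f(x,r,\tau,\varepsilon)-f(x,r,\tau,0)|\le L\varepsilon|x|,
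\end{gather*}
for all $x,x'\in\R^n$, $r\in K$, $\tau\ge0$, $v\in\mathcal V$, and
$\varepsilon\in[0,\varepsilon^*)$. \QEDB
\end{assumption}

\begin{assumption}\label{as:ave}
There are a $\mathcal C^1$ map $\fa(x,r)$, which is $L$-Lipschitz in $x$ for
each $r\in K$, and a continuous non-increasing function
$\gamma:\R_{\ge0}\to\R_{\ge0}$ tending to zero, such that
$d(x,r,\tau):=f(x,r,\tau,0)-\fa(x,r)$ satisfies
\begin{align}
\Big|\frac1T\int_\tau^{\tau+T}d(x,r,s)\dd s\Big|&\le\gamma(T)|x|,
\label{eq:ave0}\\
\Big|\frac1T\int_\tau^{\tau+T}\frac{\partial d(x,r,s)}{\partial(x,r)}\dd s\Big|
&\le\gamma(T),\label{eq:ave1}
\end{align}
for all $x\in\R^n$, $r\in K$, $\tau\ge0$, and $T>0$. \QEDB
\end{assumption}

The \emph{average SHDS} flows on $\R^n\times C$ and jumps on $\R^n\times D$,
with the maps
\begin{align*}
F_{\mathrm{ave}}(z)&:=(\fa(x,r),w(r)),\\
G_{\mathrm{ave}}(z,v)&:=(g(x,r,v),h(r,v)).
\end{align*}

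\begin{assumption}\label{as:V}
There are a smooth function $V:\R^n\times K\to\R_{\ge0}$ and positive constants
$c_1,\ldots,c_5$, with $c_5<1$, such that
\begin{gather}
c_1|x|^2\le V(z)\le c_2|x|^2,\quad |\nabla V(z)|\le c_3|x|,\label{eq:V1}\\
\langle\nabla V(z),F_{\mathrm{ave}}(z)\rangle\le-c_4V(z),\label{eq:V2}\\
\int_{\R^m}V(G_{\mathrm{ave}}(z,v))\,\mu(\mathrm dv)\le c_5V(z),\label{eq:V3}
\end{gather}
on $\R^n\times K$, $\R^n\times C$, and $\R^n\times D$, respectively. \QEDB
\end{assumption}

\begin{remark}\label{rem:compare}
Assumptions 1--3 of \cite{Poveda} imply ours. Take for $L$ a positive upper
bound for the Lipschitz constants there, and extend the Lipschitz condition in
$\varepsilon$ to $\varepsilon=0$ by continuity. The condition
$(c_2/c_1)c_5<1/2$ imposed there gives $c_5<1$, because $c_1\le c_2$. We have
dropped the Lipschitz condition on $g$, which we do not need. \QEDB
\end{remark}

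We use the following two properties \cite{Teel,TH}. As in
\cite[Thm.~1]{Poveda}, they will be applied to sets that are unbounded in the
$\tau$ direction.

\begin{definition}
A set $\mathcal O$, open relative to the flow and jump sets, is \emph{uniformly
globally recurrent} (UGR) if flows have no finite escape times and, for all
$\rho,R>0$, there is $N\ge0$ with the following property. For every maximal
random solution with $|y(0,0)|\le R$, with probability at least $1-\rho$, either
$t+j<N$ on its whole domain, or $y(t,j)\in\mathcal O$ for some $(t,j)$ with
$t+j\le N$. \QEDB
\end{definition}

\begin{definition}
A closed set $\mathcal S$ is \emph{uniformly globally exponentially stable in
the mean} (UGES-M) if there are $k_1,k_2>0$ such that
\[
\E\big[e^{k_2(\mathbf T+\mathbf J)}|y(\mathbf T,\mathbf J)|_{\mathcal S}\big]
\le k_1|y(0,0)|_{\mathcal S}
\]
for every random solution $y$ and each of its hybrid stopping times
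$(\mathbf T,\mathbf J)$. \QEDB
\end{definition}

All that we use about a hybrid stopping time is that it is a random point of the
domain of the solution. By Remark~\ref{rem:compare}, the next result contains
\cite[Thm.~1]{Poveda}.

\begin{theorem}\label{thm}
Under Assumptions \ref{as:reg}--\ref{as:V}, there are $\varepsilon^\star>0$ and
a linear function $\varphi\in\mathcal K$ such that system \eqref{eq:sys} has the
following properties for every $\varepsilon\in(0,\varepsilon^\star)$:
\begin{enumerate}
\item $(\A+\varphi(\varepsilon)\mathbb B^\circ)\times\R_{\ge0}$ is UGR.
\item $\A\times\R_{\ge0}$ is UGES-M, provided that
$\frac{\partial f}{\partial r}(x,r,\tau,\varepsilon')w(r)=0$ for all $x\in\R^n$,
$r\in C$, $\tau\ge0$, and $\varepsilon'\in[0,\varepsilon^*]$. \QEDB
\end{enumerate}
\end{theorem}

\section{ANALYSIS}\label{sec:proof}

Taking $x=0$ in \eqref{eq:ave0} gives $\fa(0,r)=0$. Hence $|f|$ and $|\fa|$ are
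at most $L|x|$ for $r\in K$. Since $C$ is compact, flows have no finite escape
times.

The two items of the theorem will differ only through the constant
\[
M:=\sup_{x\in\R^n,\ r\in C,\ \tau\ge0}
\Big|\frac{\partial d}{\partial r}(x,r,\tau)\,w(r)\Big|,
\]
taken to be zero if $C=\varnothing$. Letting $T\to0$ in \eqref{eq:ave1} gives
$|\partial d/\partial r|\le\gamma(0)$, so $M<\infty$. Under the hypothesis of
item~2), the vector $(\partial d/\partial r)w=-(\partial\fa/\partial r)w$ does
not depend on $\tau$. Letting $T\to\infty$ in \eqref{eq:ave1} then gives $M=0$.

\subsection{Flows}

\begin{lemma}\label{lem:flow}
Let $a:=c_4/8$ and $\kappa>1$. There are $b,\varepsilon^\star>0$ such that, for
$\varepsilon\in(0,\varepsilon^\star)$, every solution of \eqref{eq:flow} on an
interval $[0,t]$ along which $r\in C$ and $|x|\ge bM\varepsilon$ satisfies
\[
V(z(t))\le\kappa e^{-at}V(z(0)).
\]
\end{lemma}

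\begin{pf}
Set $\eta:=ac_1/(2c_3)$, fix $T>0$ with $\gamma(T)\le\eta$, and let $b:=T/\eta$.
We use windows of length $\delta:=\varepsilon T$. Choose
$\varepsilon^\star\le\varepsilon^*$ so that $\varepsilon<\varepsilon^\star$
implies
\begin{gather*}
e^{L\delta}\le2,\qquad c_4\delta\le1,\\
4L^2\delta+L\varepsilon\le\eta,\qquad e^{a\delta\gamma(0)/\eta}\le\kappa.
\end{gather*}

Suppose first that $0<t\le\delta$. Let $(x_0,r_0,\tau_0)$ be the initial state
and $V_0:=V(x_0,r_0)$. Keeping the given path $r(\cdot)$, let $\bar x$ solve
$\dot{\bar x}=\fa(\bar x,r)$ with $\bar x(0)=x_0$. By Gronwall's inequality,
$|x|$ and $|\bar x|$ are at most $2|x_0|$ on $[0,t]$. Therefore $x$ and $\bar x$
stay within $2L\delta|x_0|$ of $x_0$.

In $\dot x-\dot{\bar x}=f(x,r,\tau,\varepsilon)-\fa(\bar x,r)$, replace $x$ and
$\bar x$ by $x_0$, and then the last argument of $f$ by $0$. This produces
$d(x_0,r,\tau)$, with an error of at most
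$(4L^2\delta+L\varepsilon)|x_0|\le\eta|x_0|$. For each fixed $\sigma\ge0$, the
map $s\mapsto d(x_0,r(s),\sigma)$ is $M$-Lipschitz by the chain rule. Replacing
$r$ by $r_0$ thus adds an error of at most
$M\delta=\eta bM\varepsilon\le\eta|x_0|$. Altogether, for $s\in[0,t]$,
\[
\big|\dot x(s)-\dot{\bar x}(s)-d(x_0,r_0,\tau_0+s/\varepsilon)\big|
\le2\eta|x_0|.
\]
Integrating and using \eqref{eq:ave0}, we obtain
\begin{equation}\label{eq:close}
|x(t)-\bar x(t)|\le t\big(2\eta+\gamma(t/\varepsilon)\big)|x_0|.
\end{equation}

The pair $(\bar x,r)$ is a flow of the average system. By \eqref{eq:V2} and
$c_4t\le1$,
\[
V(\bar x(t),r(t))\le e^{-c_4t}V_0\le(1-4at)V_0.
\]
By \eqref{eq:V1}, we have $|\nabla V|\le2c_3|x_0|$ on the segment from
$(\bar x(t),r(t))$ to $z(t)$, and also $2c_3|x_0|^2\le(a/\eta)V_0$. Hence
\eqref{eq:close} yields
\[
V(z(t))\le\Big(1-2at+at\,\frac{\gamma(t/\varepsilon)}{\eta}\Big)V_0.
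\]
Since $1+u\le e^u$, the factor in parentheses is at most $e^{-at}$ when
$t=\delta$, and at most $\kappa e^{-at}$ when $t<\delta$.

For general $t$, split $[0,t]$ into windows of length $\delta$ and at most one
shorter window, and multiply the bounds.
\end{pf}

\subsection{Jumps}

\begin{lemma}\label{lem:jump}
For every random solution of \eqref{eq:sys}, there are random variables
$\xi_1,\xi_2,\ldots\ge0$ such that $\E[\xi_1\cdots\xi_j]\le c_5^{\,j}$ for all
$j$ and, whenever the $j$th jump occurs,
\[
V(z(t_j,j))=\xi_j\,V(z(t_j,j-1)).
\]
\end{lemma}

\begin{pf}
Define the Borel function $Q(z,v):=V(G_{\mathrm{ave}}(z,v))/V(z)$ when $x\ne0$,
$r\in D$, and $h(r,v)\in K$, and $Q(z,v):=0$ otherwise. By \eqref{eq:V3},
$\int Q(z,v)\mu(\mathrm dv)\le c_5$ for every $z$. Let $\zeta_j$ be an
$\F_{j-1}$-measurable vector that equals $z(t_j,j-1)$ whenever the $j$th jump
occurs, and set $\xi_j:=Q(\zeta_j,\mathbf v_j)$. The stated identity holds by
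the definition of $Q$ for jumps from $x\ne0$, and by $g(0,r,v)=0$ for jumps from
$x=0$. The variable $\xi_j$ is $\F_j$-measurable, and
$\E[\xi_j\mid\F_{j-1}]\le c_5$ because $\mathbf v_j$ is independent of
$\F_{j-1}$. The bound on the products follows by induction.

It remains to see that $\zeta_j$ exists. Fix a coordinate of $z$. For rational
$q$, let $s_q$ be its supremum over the times $(t,i)$ of the solution with $i<j$
and $t+i>q$. The event $\{s_q>c\}$ says that the graph truncated at $j-1$ meets
an open set, so $s_q$ is $\F_{j-1}$-measurable. Define the corresponding
coordinate of $\zeta_j$ as $\inf\{s_q:s_q>-\infty\}$ if this is finite, and as
zero otherwise. When the $j$th jump occurs, $(t_j,j-1)$ is the last time with
$i<j$, and continuity in $t$ gives $\zeta_j=z(t_j,j-1)$.
\end{pf}

\subsection{Proof of Theorem \ref{thm}}

Since $c_5<1$, we can fix $k_2\in(0,a/2]$ such that $\kappa:=e^{2k_2}$ satisfies
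$\kappa^2c_5<1$. Take $b,\varepsilon^\star$ from Lemma~\ref{lem:flow}, let
$\varepsilon\in(0,\varepsilon^\star)$, and set
\[
\varphi(\varepsilon):=(1+bM)\varepsilon,\qquad
k_1:=\Big(\frac{c_2\kappa}{c_1(1-\kappa^2c_5)}\Big)^{1/2}.
\]
A solution starting outside $\R^n\times K\times\R_{\ge0}$ can neither flow nor
jump. It satisfies both conclusions, since $k_1\ge1$. Any other random solution
stays in that set. Fix one, let $x_0:=x(0,0)$, and use Lemma~\ref{lem:jump} to
define
\[
Z:=\Big(\frac{c_2}{c_1}\sum_{j\ge0}\kappa^{2j+1}\xi_1\cdots\xi_j\Big)^{1/2}.
\]
Summing a geometric series gives $\E[Z^2]\le k_1^2$, and so $\E[Z]\le k_1$.

Suppose that a sample path satisfies $|x|\ge bM\varepsilon$ up to the time
$(t,j)$. By then it has made $j$ jumps and $j+1$ flows, possibly of length zero.
The two lemmas give
\[
V(z(t,j))\le\kappa^{j+1}e^{-at}\,\xi_1\cdots\xi_j\,V(z(0,0)).
\]
Multiply by $e^{2k_2(t+j)}\le e^{at}\kappa^j$ and use \eqref{eq:V1}. On the
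almost sure event $\{Z<\infty\}$ we get, at all such times,
\begin{equation}\label{eq:key}
e^{k_2(t+j)}|x(t,j)|\le Z|x_0|.
\end{equation}

\emph{Item 1).} Let $|x_0|\le R$ and $N\ge1$. Suppose that a path reaches a time
with $t+j\ge N$, but avoids the set in item~1) at all times with $t+j\le N$. At
the latter times, $|x|\ge\varphi(\varepsilon)\ge bM\varepsilon$, so
\eqref{eq:key} applies. One of them has $t+j\ge N-1$, because $t+j$ is
continuous during flows and increases by one at jumps. Thus
$ZR\ge\varphi(\varepsilon)e^{k_2(N-1)}$. By Markov's inequality, this has
probability at most
\[
k_1R\,e^{-k_2(N-1)}/\varphi(\varepsilon).
\]
This bound does not depend on the solution, and it is below $\rho$ for large
$N$.

\emph{Item 2).} Here $M=0$, so \eqref{eq:key} holds on the whole domain.
Evaluate it at $(\mathbf T,\mathbf J)$ and take expectations.
\hfill$\blacksquare$

\section{EXAMPLES}\label{sec:ex}

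The first example shows the effect of the weaker jump condition. The second
shows why the theorem has two separate items.

\subsubsection{A Randomly Jammed Actuator}
In \cite[Sec.~IV]{Poveda}, a scalar state flows by $\dot x=-x(1+\sin\tau)$ and
is reset by a periodic timer. Each reset sends $x$ to $3x/2$ with probability
$p>0$, and to zero otherwise. Here $\fa=-x$ and $\gamma(T)=\min\{1,2/T\}$, and
$V=x^2$ gives $c_5=9p/4$. Since $f$ does not depend on the timer,
Theorem~\ref{thm} yields UGES-M for small $\varepsilon$ whenever $p<4/9$. With
the same $V$, the condition in \cite{Poveda} requires $p<2/9$.

\subsubsection{Resonance with the Auxiliary State}
Let $x\in\R$ and $r\in\R^2\cong\mathbb C$. Take $C=\{|r|=1\}$,
$w(r)=\mathrm ir$, $D=\varnothing$, and $g=0$, $h=0$. Let $\chi$ be a smooth
real function supported in $(1/2,2)$ with $\chi(1)=1$. Let $\beta$ be smooth and
non-decreasing, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$.
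Define
\begin{align*}
A_k(x,r)&:=4^{-k}\chi(4^kx)\,r^{4^k},\\
f(x,r,\tau)&:=-x+\sum_{k\ge1}\beta(\tau-k)
\operatorname{Re}\big(A_k(x,r)e^{-\mathrm i\tau}\big).
\end{align*}
The sum is locally finite in $\tau$, so $f$ is smooth. The $A_k$ have disjoint
supports in $x$. For $r\in C$ they satisfy $|A_k|\le B|x|$ and
$|\partial A_k/\partial(x,r)|\le B$, with $B$ independent of $k$. Integration by
parts gives
\[
\Big|\int_\tau^{\tau+T}\beta(s-k)e^{-\mathrm is}\dd s\Big|\le3,
\]
and the integral is also at most $T$ in modulus. Hence Assumptions
\ref{as:reg}--\ref{as:V} hold with $\fa=-x$, $\gamma(T)=B\min\{1,3/T\}$, and
$V=x^2$. However, for $\varepsilon=4^{-k}$,
\[
x(t)\equiv\varepsilon,\qquad \tau(t)=k+t/\varepsilon,\qquad
r(t)=e^{\mathrm i\varepsilon\tau(t)}
\]
is a complete solution with $|z|_\A\equiv\varepsilon$. So item~2) is false
without its additional hypothesis, and in general the radius in item~1) cannot
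be $o(\varepsilon)$.

\section{CONCLUSIONS}\label{sec:con}

Under Assumptions \ref{as:reg}--\ref{as:V}, both parts of the averaging theorem
of \cite{Poveda} reduce to the pathwise bound \eqref{eq:key}. Averaging enters
only through a deterministic estimate on windows of length $\varepsilon T$. A
jump may interrupt a window, but this costs a factor close to one, which the
expected contraction at that jump absorbs. This is why the proof needs neither a
dwell time nor a change of coordinates. Jumps that are merely non-expansive in
expectation, that is, the case $c_5=1$, are not covered by this argument.

\end{document}
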